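# Hausdorff Matching, Optimal Reference Points and Finite Search Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well two compact sets in $R^N$, $N\geqslant2$, can be matched in the Hausdorff metric from data computed for each set separately. Under translations and for any norm, the best approximation factor of a reference point is exactly one plus the projection constant of the space. Hence the Steiner point is optimal in the Euclidean case, with factor $1+4/\pi$ in $R^2$ and $5/2$ in $R^3$. It is also optimal under rigid motions, among the reference points that commute with them. For Euclidean sets of at most $n$ points, the best factor under translations has order $\sqrt{\min(N,\log n)}$. If $k$ trial translations are chosen from finitely many continuous descriptors of the sets, the infimum of the factors is one plus a piercing constant of balls. This infimum is $1+\sqrt{2N/(N+1)}$ for $k=1$ and the Euclidean norm, and it is $2$ for large $k$ and every norm.

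**Key words:** Hausdorff matching, Lipschitz functions, Projection constant, Reference point, Steiner point

## 1. Introduction

A recognition system compares an input shape with many stored models. It is therefore natural to extract a little information from each shape once, and to use it to shorten all the later searches for a good relative position. This paper determines the price of doing so.

Let $\|\cdot\|$ be a norm on $R^N$, $N\geqslant2$. For nonempty compact sets $A,B$, put

$$h(A,B)\equiv\max_{a\in A}\min_{b\in B}\|a-b\|,\qquad H(A,B)\equiv\max\{h(A,B),h(B,A)\}.$$

The optimal value of the matching problem under translations is

$$D(A,B)\equiv\min_{t\in R^N}H(A,B+t).$$

Llanas and Sainz [16] treat Hausdorff matching as a Lipschitz optimization problem, and they shrink its search space by means of circumcenters and bounding boxes. They point to the choice of a provably good translation as a separate question. The two questions have a common form: if the search space is built from such data and reduced to one point, or to $k$ points, how close to the optimum can we remain?

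A *reference point* on a translation invariant class of sets is any map $r$ into $R^N$ such that $r(A+t)=r(A)+t$. Its *loss* is the least $L$ for which

$$H(A-r(A),B-r(B))\leqslant L\,D(A,B)\tag{1}$$

for all $A,B$ in the class. The following results are known for the Euclidean norm.

- In $R^2$
  - Alt et al. [2] obtain loss at most $1+\sqrt2$ with a corner of the bounding box.
  - Aichholzer et al. [1] lower this to $1+4/\pi\approx2.27$ with the Steiner point.
  - Klein [13] studies lower bounds for the loss. The best one known to us that applies to every reference point is about $1.58$.
- In $R^N$
  - A reference point with Lipschitz constant $c$ has loss at most $1+c$, and there is a corresponding statement for rigid motions [1]. For the Steiner point, $c$ equals
  $$\chi_N\equiv\frac{2\,\Gamma(N/2+1)}{\sqrt\pi\,\Gamma((N+1)/2)}.$$
  - The results of Przesławski and Yost [17] show that no smaller Lipschitz constant is possible.

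The last result does not settle the matching problem, because the triangle inequality only places the loss between $c-1$ and $c+1$. To our knowledge, the optimal loss has not been determined in any dimension $N\geqslant2$.

We call *standard* each of the following four classes of nonempty sets: compact sets, finite sets, compact convex sets, and convex polytopes. We prove the following.

- On each standard class, the minimum loss is $1+\lambda$, where $\lambda$ is the projection constant of the norm. In the Euclidean case it is $1+\chi_N$. On the two convex classes, the Steiner point is the only minimizer that commutes with $x\mapsto-x$ (Theorem 1).
- The Euclidean minimum is again $1+\chi_N$ under rigid motions, for reference points that commute with them (Theorem 2).
- For sets of at most $n$ points, or polytopes with at most $n$ vertices, the optimal Euclidean loss has order $\sqrt{\min(N,\log n)}$ (Theorem 3).
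- Suppose that $k$ trial translations are chosen, by any rule, from finitely many continuous real descriptors of each set. On each standard class, the infimum of the losses is $1+E_k$, where $E_k$ is a piercing constant for pairwise intersecting balls (Theorem 4).

The lower bounds hold whatever the computation time. They do not restrict algorithms that examine the two sets together, such as those in [3, 14].

Our tools have classical sources. The linearization of Lipschitz retractions is due to Lindenstrauss [15], and it was applied to convex sets in [17]. We combine it with Daugavet's equation [5], of which a version for Lipschitz maps on Banach spaces is given in [12]. The Gaussian estimate in Theorem 3 parallels the extension theorem of Johnson and Lindenstrauss [11]. The use of Borsuk–Ulam theorems against continuous descriptors is familiar from nonlinear approximation [6].

Section 2 expresses the problem in terms of support functions.

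Section 3 contains the auxiliary results that replace a reference point by a linear operator.

Section 4 proves Theorems 1–3.

Section 5 deals with descriptors and finite search spaces.

We write $|\cdot|$ for the Euclidean norm, $x\cdot y$ for the inner product, and $\operatorname{Lip}(r)$ for the Lipschitz constant of $r$ with respect to $H$. The unit sphere of the dual norm is $S$, and $C(S)$ carries the maximum norm $\|\cdot\|_\infty$. In the Euclidean case, $du$ is the uniform probability measure on $S$.

## 2. Hausdorff Matching and Support Functions

The support function of a compact set $A$ is $\sigma_A(u)\equiv\max_{a\in A}a\cdot u$. For $t\in R^N$, let $\iota t\in C(S)$ be the function $u\mapsto t\cdot u$. Then $\|\iota t\|_\infty=\|t\|$, $\sigma_{A+t}=\sigma_A+\iota t$, and

$$\|\sigma_A-\sigma_B\|_\infty\leqslant H(A,B),\tag{2}$$

with equality when $A$ and $B$ are convex. In particular, $H(A,A+t)=\|t\|$.

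We identify a function on $S$ with its positively homogeneous extension. If $f$ is of class $C^2$ away from the origin, then $f(u)+R|u|$ is convex for large $R$, and so it is a support function. Thus support functions span a dense subspace of $C(S)$ [19, Section 1.7].

LEMMA 1. *The loss $L$ of a reference point $r$ satisfies $\operatorname{Lip}(r)-1\leqslant L\leqslant\operatorname{Lip}(r)+1$. If $L$ is finite, then $r$ extends to the closure of its class with the same loss and the same Lipschitz constant.*

*Proof.* The left side of (1) does not change when $B$ is translated, so $D$ may be replaced by $H$ in (1). The triangle inequality for $A-r(A)$, $B-r(A)$ and $B-r(B)$ gives

$$\big|\,H(A-r(A),B-r(B))-\|r(A)-r(B)\|\,\big|\leqslant H(A,B).$$

This proves both bounds. The extension is obtained by continuity. □

The closure of each standard class contains all compact convex sets.

We call a bounded linear map $P:C(S)\to R^N$ a *projection* if $P\iota t=t$ for all $t$. The *projection constant* $\lambda$ is the least norm of a projection [9]. The minimum exists by weak* compactness.

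PROPOSITION 1. *If $P$ is a projection, then $A\mapsto P\sigma_A$ is a reference point on the compact sets, with loss at most $1+\|P\|$.*

*Proof.* Apply (2) and Lemma 1. □

The Steiner point is the Euclidean example

$$s(A)\equiv P_0\sigma_A,\qquad P_0f\equiv N\int_Sf(u)\,u\,du,\qquad\|P_0\|=N\int_S|u_1|\,du=\chi_N.$$

Comparison with a Gaussian vector, and the Schwarz inequality, give $\sqrt{2N/\pi}\leqslant\chi_N\leqslant\sqrt N$.

The next lemma allows us to pass back from functions to sets.

LEMMA 2. *Let $\mathcal S$ be a standard class, $\Omega$ a bounded subset of a finite-dimensional subspace of $C(S)$, and $\eta>0$. There is a continuous map $g\mapsto A(g)$ from $\Omega$ to $\mathcal S$ such that, for all $g,g'\in\Omega$ and $t\in R^N$,*

$$\big|\,H(A(g),A(g')+t)-\|g-g'-\iota t\|_\infty\big|\leqslant\eta.$$

*Proof.* Approximate a basis of the subspace by $C^2$ functions. This gives a linear map $g\mapsto\hat g$ with $\|g-\hat g\|_\infty\leqslant\eta/4$ on $\Omega$. For one sufficiently large $R$, each $\hat g(u)+R|u|$ is the support function of a convex set $K(g)$. For compact sets and for compact convex sets, take $A(g)=K(g)$.

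For the other two classes, fix a fine finite net in a ball containing all the $K(g)$. Let $A(g)$ be the image of this net under the Euclidean nearest point map onto $K(g)$, or the convex hull of that image. This set depends continuously on $g$. It is within $\eta/4$ of $K(g)$ if the net is fine enough. □

## 3. Linearization of Reference Points

We begin with a mean value theorem that preserves the loss.

LEMMA 3. *Let $r$ be a reference point with finite loss $L$ on the compact convex sets, and let $A,B$ be two such sets. There is a projection $P$ such that*

$$\|I-\iota P\|\leqslant L\qquad\text{and}\qquad P(\sigma_A-\sigma_B)=r(A)-r(B).$$

*Proof.* Let $V\subset C(S)$ be spanned by finitely many support functions, and suppose that it contains $\sigma_A$, $\sigma_B$ and $\iota R^N$. The support functions in $V$ form a convex cone $C$ that spans $V$. Hence the interior of $C$ in $V$ is dense in $C$.

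Define $F$ on $C$ by $F(\sigma_K)=r(K)$ for convex $K$. Then

$$F(g+\iota t)=F(g)+t,\qquad g\mapsto g-\iota F(g)\ \text{ is $L$-Lipschitz}.\tag{3}$$

Let $\mathcal P_V$ be the set of linear maps $P:V\to R^N$ such that $P\iota t=t$ and $\|f-\iota Pf\|_\infty\leqslant L\|f\|_\infty$ for all $t$ and $f$. This set is convex and compact, and its elements have norm at most $L+1$.

Take $g_0,g_1$ in the interior of $C$. Let $F_\epsilon$ be the convolution of $F$ with a smooth probability density on $V$ supported in the ball of radius $\epsilon$. For small $\epsilon$, it is defined near the segment $[g_0,g_1]$ and satisfies (3) there. Its derivatives therefore lie in $\mathcal P_V$, and so does

$$P=\int_0^1F_\epsilon'(g_0+\theta(g_1-g_0))\,d\theta.$$

Moreover, $P(g_1-g_0)=F_\epsilon(g_1)-F_\epsilon(g_0)$. Let $\epsilon\to0$, and then let $g_1\to\sigma_A$ and $g_0\to\sigma_B$. By compactness, some $P_V\in\mathcal P_V$ satisfies $P_V(\sigma_A-\sigma_B)=r(A)-r(B)$.

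Finally, take an increasing sequence of such spaces $V$ whose union is dense in $C(S)$. A diagonal subsequence of the maps $P_V$ converges at every point of the union. The limit extends by continuity to the required projection. □

The next two lemmas are essentially classical [5, 9, 18]. We give their short proofs.

LEMMA 4. *Every projection satisfies $\|I-\iota P\|=1+\|P\|$.*

*Proof.* Only the lower bound needs proof. Given $\epsilon>0$, take $f$ with $\|f\|_\infty\leqslant1$ and $\|Pf\|>\|P\|-\epsilon$. The set

$$\{u\in S:\ u\cdot Pf>\|P\|-\epsilon\}$$

is open and nonempty, so it is uncountable because $N\geqslant2$. It therefore contains a point $u_0$ that is not an atom of the vector measure representing $P$.

By changing $f$ in a small neighborhood of $u_0$, we obtain $g\in C(S)$ with $\|g\|_\infty\leqslant1$, $g(u_0)=-1$ and $\|Pg-Pf\|<\epsilon$. Then $|g(u_0)-u_0\cdot Pg|>1+\|P\|-2\epsilon$. □

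LEMMA 5. *For the Euclidean norm, $\lambda=\chi_N$. Every projection of norm $\chi_N$ agrees with $P_0$ on the odd functions.*

*Proof.* Write $Pf=\int f(u)w(u)\,d\nu(u)$, where $\nu$ is a positive measure and $|w(u)|=1$. Taking the trace of $P\iota$ gives $\int w(u)\cdot u\,d\nu=N$, so $\nu(S)\geqslant N$. Averaging over $e\in S$, we get

$$\|P\|=\max_{e\in S}\int|e\cdot w|\,d\nu\geqslant\frac{\chi_N}{N}\,\nu(S)\geqslant\chi_N.$$

If equality holds, then $w(u)=u$ for $\nu$-almost every $u$, and $\int|e\cdot u|\,d\nu=\chi_N$ for every $e\in S$. An even measure on $S$ is determined by these integrals [19, Section 3.5]. Thus the even part of $\nu$ is $N\,du$. When $f$ is odd, $f(u)u$ is even, and so $Pf=P_0f$. □

## 4. Optimal Reference Points for Some Matching Problems

### 4.1. TRANSLATIONS

THEOREM 1. *Let $N\geqslant2$ and let $\mathcal S$ be a standard class.*

1. *For every norm, the minimum loss of a reference point on $\mathcal S$ is $1+\lambda$. For the Euclidean norm it is $1+\chi_N$, and the Steiner point attains it.*
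2. *If $\mathcal S$ consists of convex sets, every reference point $r$ on $\mathcal S$ has loss exactly $1+\operatorname{Lip}(r)$.*
3. *If $\mathcal S$ consists of convex sets and the norm is Euclidean, the Steiner point is the only reference point of minimum loss such that $r(-A)=-r(A)$ for all $A$.*

*Proof.* Let $r$ have finite loss $L$. Extend it by Lemma 1, and let $A,B$ be compact convex sets. Lemmas 3 and 4 give a projection $P$ such that

$$\|P\|\leqslant L-1,\qquad r(A)-r(B)=P(\sigma_A-\sigma_B).\tag{4}$$

Hence $L\geqslant1+\lambda$. Together with Proposition 1 and Lemma 5, this proves part 1.

By (4), $\|r(A)-r(B)\|\leqslant(L-1)H(A,B)$. Lemma 1 supplies the reverse inequality in part 2, and it also covers the case of infinite loss.

For part 3, take $L=1+\chi_N$ and $B=-A$. The function $\sigma_A-\sigma_{-A}$ is odd. By (4) and Lemma 5,

$$2r(A)=r(A)-r(-A)=P_0(\sigma_A-\sigma_{-A})=2s(A).\qquad\square$$

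Two comments are in order.

- Part 2 shows that on convex sets the estimate $1+c$ of [1] is an equality for every reference point, linear or not.
- The symmetry assumption in part 3 is needed. The reference point $2N\int_{u_1>0}\sigma_A(u)u\,du$ also comes from a projection of norm $\chi_N$.

### 4.2. RIGID MOTIONS

Here the norm is Euclidean, and we assume that $r(M(A))=M(r(A))$ for every rigid motion $M$. The method of [1] superimposes the two reference points and then optimizes the rotation. Its *rigid loss* is the least $L$ such that, for all $A,B$,

$$\min_{Q\in SO(N)}H\big(A-r(A),Q(B-r(B))\big)\leqslant L\min_MH(A,M(B)).\tag{5}$$

A rotation can repair part of a translation error, so Theorem 1 does not apply directly. We remove this freedom by adding to both sets a large ball with a few spikes.

THEOREM 2. *On each standard class in Euclidean $R^N$, $N\geqslant2$, the minimum rigid loss of a reference point that commutes with rigid motions is $1+\chi_N$.*

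*Proof.* For the upper bound, apply Proposition 1 to the Steiner points of $A$ and $M(B)$, where $M$ is optimal.

Conversely, let $r$ satisfy (5) on $\mathcal S$. We construct a reference point $\rho$ on the compact convex sets whose loss under translations is at most $L$. Theorem 1 then finishes the proof.

Choose unit vectors $v_1,\dots,v_{N+1}$ that span $R^N$ and whose mutual distances are positive and all different. Let $U_j$ be the ball of radius $j^4$ about the origin, and let $K_j$ be the convex hull of $U_j$ and the points $(j^4+j)v_i$. For $u\in S$,

$$\sigma_{K_j}(u)=\max\{j^4,\ (j^4+j)\max_iv_i\cdot u\}.$$

For each compact convex $A$, choose $A_j\in\mathcal S$ within $1/j$ of $K_j+A$, and put $a_j=r(A_j)$. We write $B_j,b_j$ for the same objects attached to $B$. The estimates below are for fixed $A,B$ and $j\to\infty$.

Choose $Z_j\in\mathcal S$ within $1$ of $U_j$ and invariant under the diagonal matrices of $SO(N)$. These matrices have no common nonzero fixed vector, so $r(Z_j)=0$. Applying (5) to $A_j$ and $Z_j$ shows that $A_j-a_j$ is within $O(j)$ of $U_j$. The same is true of $A_j$, and therefore

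$$a_j=O(j),\qquad b_j=O(j).\tag{6}$$

Now apply (5) to $A_j$ and $B_j$. Let $Q_j$ be an optimal rotation, and put $t_j=a_j-Q_jb_j$. By (2), uniformly in $u\in S$,

$$\big|\sigma_{K_j}(u)-\sigma_{Q_jK_j}(u)+\sigma_A(u)-\sigma_{Q_jB}(u)-t_j\cdot u\big|\leqslant L\,D(A,B)+o(1).\tag{7}$$

The first two terms cancel outside $2N+2$ spherical caps of radius $o(1)$, centered at the points $v_i$ and $Q_jv_i$. Hence $t_j=O(1)$. It then follows from (7) that $\|\sigma_{K_j}-\sigma_{Q_jK_j}\|_\infty=O(1)$.

Evaluate this last difference at $v_i$. For large $j$, we find an index $i'$ with

$$(j^4+j)(1-Q_jv_{i'}\cdot v_i)=O(1),\qquad\text{that is,}\qquad|Q_jv_{i'}-v_i|=O(j^{-2}).$$

The mutual distances are all different, so for large $j$ the map $i\mapsto i'$ preserves every unordered pair of indices. There are at least three indices, so $i'=i$. Thus $Q_j=I+O(j^{-2})$, and (6) gives

$$a_j-b_j=t_j+(Q_j-I)b_j=t_j+o(1).\tag{8}$$

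In particular, $a_j-b_j$ is bounded.

Let $o_j$ be the sequence attached to the set $\{0\}$. Define $\rho(A)$ as the limit of $a_j-o_j$ along a fixed free ultrafilter. If $u$ is none of the $v_i$, the first two terms in (7) cancel for large $j$. By (8),

$$|\sigma_A(u)-\sigma_B(u)-(\rho(A)-\rho(B))\cdot u|\leqslant L\,D(A,B).$$

By continuity this holds on all of $S$, so $\rho$ satisfies (1). Taking $B=A+t$ shows that $\rho(A+t)=\rho(A)+t$. □

### 4.3. SETS WITH A BOUNDED NUMBER OF POINTS

The previous lower bounds use sets of unbounded complexity. To control the number of points, we construct a Lipschitz map that replaces every compact set by a small finite set and fixes the singletons. The norm is Euclidean.

LEMMA 6. *There is a map $\Phi$ from the nonempty compact subsets of $R^d$ to the nonempty subsets with at most $16\cdot529^d$ points, such that $\Phi(\{t\})=\{t\}$ and*

$$H(\Phi(A),\Phi(B))\leqslant1000\,H(A,B).$$

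*Proof.* For each integer $j$, fix a maximal $2^j$-separated set $Y_j\subset R^d$. A *site* is a pair $p=(y_p,s_p)$ with $s_p=2^j$ and $y_p\in Y_j$. Define

$$a_p(A)\equiv\max\Big\{\frac{H(\{y_p\},A)}{s_p}-9,\ \ 4-\frac{\operatorname{diam}A}{s_p}\Big\}.$$

This function of $A$ is $(2/s_p)$-Lipschitz. If $w=\operatorname{diam}A>0$, it has two further properties.

- (a) Some site has $a_p(A)\leqslant0$. Indeed, choose $s_p$ with $4s_p\leqslant w<8s_p$, and $y_p$ within $s_p$ of a point of $A$.
- (b) If $a_p(A)\leqslant2$, then $w/22\leqslant s_p\leqslant w/2$ and $H(\{y_p\},A)\leqslant11s_p\leqslant11w/2$. At most four scales are possible, and a volume comparison allows at most $23^d$ such sites at each scale.

Let $\alpha_p(A)$ and $\beta_p(A)$ be the points of $[0,1]$ nearest to $1-a_p(A)$ and $2-a_p(A)$, respectively. Put

$$z_{pq}(A)\equiv y_p+\min\{\alpha_p(A),\beta_q(A)\}\,(y_q-y_p).$$

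Let $\Phi$ fix the singletons, and otherwise define

$$\Phi(A)\equiv\{z_{pq}(A):\ a_p(A)\leqslant1,\ q\text{ any site}\}.$$

If $a_q(A)>2$, then $z_{pq}(A)=z_{pp}(A)$. Hence only the sites in (b) are needed, which proves the bound on the cardinality. By convexity, it also gives $H(\{z\},A)\leqslant11w/2$ for every $z\in\Phi(A)$.

Let $\delta=H(A,B)>0$ and $z\in\Phi(A)$. By symmetry, it suffices to find a point of $\Phi(B)$ within $1000\delta$ of $z$.

If $w<4\delta$, then $\operatorname{diam}B<6\delta$. Every point of $\Phi(B)$ is then within $22\delta+\delta+33\delta$ of $z$.

Suppose now that $w\geqslant4\delta$, so that $w/2\leqslant\operatorname{diam}B\leqslant3w/2$. Write $z=z_{pq}(A)$ with $a_p(A)\leqslant1$ and $a_q(A)\leqslant2$. Then $|y_p-y_q|\leqslant11w$. On passing from $A$ to $B$, the numbers $a_p$ and $a_q$ change by at most $\eta=44\delta/w$. There are two cases.

(1) $a_p(B)\leqslant1$. Then $z_{pq}(B)$ belongs to $\Phi(B)$, and it is within $11w\eta=484\delta$ of $z$.

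(2) $a_p(B)>1$. Then $\alpha_p(A)\leqslant\eta$, so $|z-y_p|\leqslant484\delta$. By (a), there is a site $o$ with $a_o(B)\leqslant0$. It satisfies $\alpha_o(B)=1$ and

$$|y_o-y_p|\leqslant\tfrac94\operatorname{diam}B+\delta+\tfrac{11}2w\leqslant11w.$$

Since $\beta_p(A)=1$, we have $\beta_p(B)\geqslant1-\eta$. Thus the point $z_{op}(B)\in\Phi(B)$ is within $484\delta$ of $y_p$, and within $968\delta$ of $z$. □

THEOREM 3. *There is an absolute constant $c>0$ with the following property. Let $N,n\geqslant2$, and consider in Euclidean $R^N$ either the sets of at most $n$ points or the polytopes with at most $n$ vertices. Every reference point on this class has loss at least*

$$c\sqrt{\min(N,\ln n)}.$$

*The Steiner point has loss at most $1+\min\{\sqrt N,\,2\sqrt{\ln(3n)}\}$ on it.*

*Proof.* Let $\xi$ be a standard Gaussian vector. Polar coordinates give $s(A)=\mathbb E[\sigma_A(\xi)\xi]$. Put $\delta=H(A,B)$, and join each point or vertex of either set to a nearest point of the other. We obtain at most $2n$ vectors $w_i$ with $|w_i|\leqslant1$ and

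$$|\sigma_A(\xi)-\sigma_B(\xi)|\leqslant\delta\max_i|\xi\cdot w_i|.$$

Since $\mathbb E\exp((\xi\cdot w_i)^2/4)\leqslant\sqrt2$, Jensen's inequality yields $\mathbb E\max_i(\xi\cdot w_i)^2\leqslant4\ln(3n)$. By the Schwarz inequality,

$$|e\cdot(s(A)-s(B))|\leqslant2\delta\sqrt{\ln(3n)}$$

for every unit vector $e$. Lemma 1 and $\chi_N\leqslant\sqrt N$ give the upper bound.

For the lower bound, let $r$ have finite loss $L$. Necessarily $L\geqslant1$, so we may assume that $n\geqslant16\cdot529^2$. Let $d\leqslant N$ be the largest integer with $16\cdot529^d\leqslant n$, and let $\pi$ be the orthogonal projection onto $R^d\subset R^N$. In the case of polytopes, replace $\Phi(A)$ by its convex hull. This does not increase the Lipschitz constant.

For compact convex $A\subset R^d$, consider the function

$$t\mapsto\pi\,r(\Phi(A+t))-t,\qquad t\in R^d.$$

It is constant when $A=\{0\}$. By Lemmas 1 and 6, it depends on $A$ with Lipschitz constant at most $1000(L+1)$, uniformly in $t$. In particular, it is bounded.

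Let $\rho(A)$ be its average under a fixed translation invariant mean on the bounded functions on $R^d$. Such a mean exists because $R^d$ is abelian. Invariance gives $\rho(A+t)=\rho(A)+t$, and averaging preserves the Lipschitz bound. By Theorem 1,

$$2000L\geqslant1000(L+1)\geqslant\operatorname{Lip}(\rho)\geqslant\chi_d\geqslant\sqrt{2d/\pi}.\qquad\square$$

## 5. Determination of the Best Finite Search Spaces

A *descriptor* on a standard class $\mathcal S$ is a map $\varphi:\mathcal S\to R^m$ that is continuous with respect to $H$. The number $m$ is finite but arbitrary. For example, $\varphi$ may record a bounding box, a circumsphere, and any finite number of reference points of finite loss.

A *$k$-point rule* consists of a descriptor and an arbitrary assignment of translations $x_1,\dots,x_k$ to each pair $(\varphi(A),\varphi(B))$. Its loss is the least $L$ such that, for all $A,B\in\mathcal S$,

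$$\min_{1\leqslant j\leqslant k}H(A,B+x_j)\leqslant L\,D(A,B).$$

We need one topological result and one geometric constant.

Let $p$ be a prime and $G=(Z_p)^q$. The join $J$ of $M$ copies of $G$ consists of the formal combinations

$$x=(\theta_1\gamma_1,\dots,\theta_M\gamma_M),\qquad\gamma_l\in G,\quad\theta_l\geqslant0,\quad\sum_l\theta_l=1,$$

where $\gamma_l$ is ignored when $\theta_l=0$. The space $J$ is $(M-2)$-connected. The group acts freely on it: $x+\gamma$ is obtained by adding $\gamma$ to every $\gamma_l$.

LEMMA 7. *If $M=m|G|$, every continuous map $F:J\to R^m$ is constant on some orbit of $G$.*

*Proof.* We use the theorem of Özaydin and Volovikov [20] in the following form. If $(Z_p)^q$ acts without a common fixed point on a finite $n$-connected complex and on an $n$-sphere, there is no continuous equivariant map from the complex to the sphere.

Suppose that $F$ is constant on no orbit. Subtract from the vector $(F(x+\gamma))_{\gamma\in G}$ its mean over $\gamma$, and normalize. This gives an equivariant map from $J$ to a sphere of dimension $m(|G|-1)-1\leqslant M-2$, on which $G$ has no common fixed point. This is a contradiction. □

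Consider a finite family of pairwise intersecting balls, with centers $t_i$ and radii $\delta_i>0$:

$$\|t_i-t_{i'}\|\leqslant\delta_i+\delta_{i'}.\tag{9}$$

Let $E_k$ be the infimum of the numbers $c$ such that every such family admits $k$ points $x_j$ with

$$\min_j\|x_j-t_i\|\leqslant c\,\delta_i\qquad\text{for all }i.\tag{10}$$

The number $E_1$ is Grünbaum's expansion constant [8].

If $c>E_k$, then (10) can also be met for infinite families, and with $\delta_i\geqslant0$. To see this, consider the conditions $\min_j\|x_j-t_i\|\leqslant c(\delta_i+\epsilon)$, for all $i$ and all $\epsilon>0$. They define closed subsets of the compact space $(R^N\cup\{\infty\})^k$, and these subsets have the finite intersection property.

The following facts are elementary and essentially known.

LEMMA 8. *For every norm, $E_k\geqslant1$, with equality if $k\geqslant5^N$. For the Euclidean norm, $E_1=\sqrt{2N/(N+1)}$.*

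*Proof.* Let $\|e\|=1$, and put $t_i=\theta^ie$ and $\delta_i=\theta^i$ for $1\leqslant i\leqslant k+1$. All these balls contain the origin. If $c<1$ and $\theta$ is small, the concentric balls of radii $c\delta_i$ are disjoint. Hence $E_k\geqslant1$.

In any family satisfying (9), let $\delta_1$ be the least radius. Each ball contains a ball of radius $\delta_1$ whose center is within $2\delta_1$ of $t_1$. A maximal $\delta_1$-separated subset of the ball of radius $2\delta_1$ about $t_1$ therefore meets all the balls. It has at most $5^N$ points.

In the Euclidean case, let $x$ minimize $c=\max_i|x-t_i|/\delta_i$, and assume that $c>0$. The origin is a convex combination $\sum\theta_iv_i$ of at most $N+1$ unit vectors pointing from $x$ to centers at which the maximum is attained. Expanding $|\sum\theta_iv_i|^2=0$ and using $\sum\theta_i^2\geqslant1/(N+1)$, we find a pair with $v_i\cdot v_{i'}\leqslant-1/N$. Thus

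$$(\delta_i+\delta_{i'})^2\geqslant c^2\Big(\delta_i^2+\delta_{i'}^2+\frac2N\delta_i\delta_{i'}\Big)\geqslant c^2\,\frac{N+1}{2N}(\delta_i+\delta_{i'})^2.$$

Equal, mutually tangent balls at the vertices of a regular simplex give equality. □

### 5.1. TRANSLATIONS

The main step is to show that every family (9) can be hidden from every descriptor.

PROPOSITION 2. *Let $\varphi$ be a descriptor on a standard class $\mathcal S$. Let $(t_i,\delta_i)$, $1\leqslant i\leqslant q$, satisfy (9), and let $0<\eta<1$. There are sets $A_1,\dots,A_q,B\in\mathcal S$ such that $\varphi(A_1)=\dots=\varphi(A_q)$ and, for all $i$ and $t$,*

$$H(A_i,B+t_i)\leqslant\delta_i+2\eta,\qquad H(A_i,B+t)\geqslant\delta_i+(1-\eta)\|t-t_i\|-\eta.$$

*Proof.* Define on $S$

$$f\equiv\min_i(\iota t_i+\delta_i),\qquad c_i\equiv\iota t_i+\delta_i-f.$$

By (9), $|f-\iota t_i|\leqslant\delta_i$. Hence $0\leqslant c_i\leqslant2\delta_i$.

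Choose a prime $p$ with $2\delta_i/(p-1)\leqslant\eta$ for all $i$, and take $G=(Z_p)^q$, $M$ and $J$ as in Lemma 7. Define the sawtooth $\psi$ on $Z_p$ by $\psi(z)=-z/(p-1)$ for $z=0,\dots,p-1$. Its increment $\psi(z+1)-\psi(z)$ equals $1$ for one value of $z$, and $-1/(p-1)$ for the others.

For each triple $(l,i,z)$ with $l\leqslant M$, $i\leqslant q$ and $z\in Z_p$, choose a finite $\eta$-net of $S$ in the dual norm. Since $S$ has no isolated points, these nets can be taken pairwise disjoint. There are then continuous functions $b_{liz}$, with pairwise disjoint supports, such that $0\leqslant b_{liz}\leqslant c_i$, and $b_{liz}=c_i$ on the corresponding net.

For $x=(\theta_1\gamma_1,\dots,\theta_M\gamma_M)\in J$, let $\gamma_{li}$ be the $i$th coordinate of $\gamma_l$, and put

$$g_x\equiv\sum_{l,i,z}\frac{\theta_l}{\max_{l'}\theta_{l'}}\,\psi(z+\gamma_{li})\,b_{liz}.$$

This function depends continuously on $x$. Let $e_i$ be the $i$th generator of $G$. Only the functions $b_{liz}$ with this index $i$ occur in $g_{x+e_i}-g_x$, so

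$$-\eta\leqslant g_{x+e_i}-g_x\leqslant c_i.$$

The upper bound is attained on a whole net: take $l$ with $\theta_l$ maximal, and the value of $z$ at which the increment is $1$. Consequently, the function

$$F_i\equiv f+g_{x+e_i}-g_x-\iota t_i$$

satisfies $\|F_i\|_\infty\leqslant\delta_i+\eta$, and it equals $\delta_i$ on an $\eta$-net. For any $t$, that net contains a point $u$ with $(t_i-t)\cdot u\geqslant(1-\eta)\|t-t_i\|$. Hence

$$\|F_i+\iota(t_i-t)\|_\infty\geqslant\delta_i+(1-\eta)\|t-t_i\|.$$

These estimates hold for every $x\in J$.

Apply Lemma 2 to the set of all functions $g_x$ and $f+g_x$. By Lemma 7, the map $x\mapsto\varphi(A(f+g_x))$ is constant on the orbit of some point $x$. The sets $A_i=A(f+g_{x+e_i})$ and $B=A(g_x)$ have the stated properties. □

THEOREM 4. *For every norm on $R^N$, $N\geqslant2$, every standard class and every $k\geqslant1$, the infimum of the losses of the $k$-point rules is $1+E_k$. The lower bound remains valid if the rule is given all of $B$ instead of $\varphi(B)$.*

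*Proof.* Let a rule have finite loss $L$. Fix a finite family (9), and take the sets of Proposition 2. The rule proposes the same points $x_1,\dots,x_k$ for all the pairs $(A_i,B)$. For each $i$, one of these points satisfies

$$\delta_i+(1-\eta)\|x_j-t_i\|-\eta\leqslant L(\delta_i+2\eta).$$

Given $c>L-1$, this implies (10) when $\eta$ is small enough. Therefore $L\geqslant1+E_k$.

Conversely, fix $c>E_k$ and $\epsilon>0$. Choose a finite set $U\subset S$ such that $\|t\|\leqslant(1+\epsilon)\max_{u\in U}|t\cdot u|$ for all $t$, and let $\varphi(A)=(\sigma_A(u))_{u\in U}$. The pair $(\varphi(A),\varphi(B))$ determines the function

$$\delta(t)\equiv(1+\epsilon)\max_{u\in U}|\sigma_A(u)-\sigma_B(u)-t\cdot u|.$$

It satisfies $\|t-t'\|\leqslant\delta(t)+\delta(t')$. The rule can therefore choose $k$ points with $\min_j\|x_j-t\|\leqslant c\,\delta(t)$ for every $t$.

If $t^*$ is an optimal translation, then $\delta(t^*)\leqslant(1+\epsilon)D(A,B)$ by (2). For some $j$,

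$$H(A,B+x_j)\leqslant D(A,B)+\|x_j-t^*\|\leqslant\big(1+c(1+\epsilon)\big)D(A,B).\qquad\square$$

We note two consequences.

- Support values in fixed directions approach the optimum. No other continuous descriptor improves on their limiting loss.
- Pairwise intersecting Euclidean discs can always be pierced by four points [4], and some finite families cannot be pierced by three [4, 10]. By compactness, such a family still cannot be pierced by three points after a slight expansion. Thus, in the Euclidean plane, the infimum of the losses equals $2$ exactly when $k\geqslant4$.

### 5.2. RIGID MOTIONS

The search over rotations admits no comparable reduction. Obstructions to a single continuous normal position are known [7]. Lemma 7 excludes lists of any fixed length.

PROPOSITION 3. *On a standard class in Euclidean $R^N$, $N\geqslant2$, no rule that chooses $k$ rigid motions from descriptors of $A$ and $B$ approximates the optimal rigid matching within a finite factor.*

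*Proof.* Choose an odd prime $p>k$, and take $G=Z_p$, $M$ and $J$ as in Lemma 7. Let $Q$ be the rotation through $2\pi/p$ in a coordinate plane. Take a regular $pM$-gon in that plane, centered at the origin, and label its vertices so that $Qv_{l,\gamma}=v_{l,\gamma+1}$.

For $x\in J$, multiply each vertex $v_{l,\gamma_l}$ by $1+\epsilon\theta_l$. Let $A(x)$ be the resulting set of $pM$ points, or its convex hull for a convex class. For small $\epsilon>0$, all the points remain vertices. Then $x\mapsto A(x)$ is continuous and injective, and $A(x+1)=QA(x)$.

Lemma 7 gives $p$ distinct rotated copies of a set $B$ with the same descriptor. A finite factor would require each copy to be the exact image of $B$ under one of the same $k$ motions. This is impossible, since $p>k$. □

## 6. Conclusion

We have found the exact cost of choosing a translation from a reference point, and of choosing $k$ translations from continuous descriptors, for every norm in dimension $N\geqslant2$. For the Euclidean norm and each standard class, the values are as follows. Those in the last two rows are infima.

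| Method | $R^2$ | $R^3$ | $R^N$ |
|---|---|---|---|
| Reference point | $1+4/\pi$ | $5/2$ | $1+\chi_N$ |
| Descriptors, one trial | $1+\sqrt{4/3}$ | $1+\sqrt{3/2}$ | $1+\sqrt{2N/(N+1)}$ |
| Descriptors, $k\geqslant5^N$ trials | $2$ | $2$ | $2$ |

Thus no list of translations of fixed length, chosen from continuous descriptors, guarantees a factor below $2$, and no such list of rigid motions guarantees any finite factor. These limits explain the role of an adaptive search, such as the Lipschitz optimization of [16].

We have not determined $E_k$ for intermediate values of $k$, the sharp constant in Theorem 3, or the optimal loss for a prescribed descriptor length $m$.
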